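# Eliciting Information When Several Answers Are True

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal asks a risk-neutral expert to choose among finitely many claims about the distribution of an outcome with finitely many values. Each claim is a rational convex polytope of distributions and is paid with one security. Lambert (2009) characterizes the contracts whose best responses are exactly the true claims. They exist only if the claims have disjoint interiors. We allow overlaps, ask only that every best response be true, and determine how far his characterization extends. If no three claims share an interior point, it holds piecewise: once unused claims are dropped, the contracts form finitely many rational polyhedral cones. Deciding existence is then NP-complete for every fixed number $n\ge3$ of outcomes. If three claims may share an interior point, the contracts can form any finite simplicial complex, up to bonus, scale and homeomorphism. Payments may have to be irrational, and deciding existence is complete for the existential theory of the reals. This happens already with three outcomes, and also with three claims.

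## 1 Introduction

A firm with three projects asks an expert to name one that has at least a 25% chance of finishing first. Several answers may be correct, and the firm is content with any of them. Paying a dollar if the named project finishes first does the job. The expert names a favorite, and a favorite has probability at least one third.

This scheme lies outside the standard theory. Lambert (2009) models a question as a family of *messages*, each a set of distributions. His strictly proper contracts meet two requirements: every true message is a best response, and no false message is. For finite families he shows that such a contract exists exactly when the messages form a power diagram (his Theorem 4.1). He also shows that these contracts are, up to a bonus, the positive combinations of finitely many base contracts (his Theorem 4.3). Together the two requirements forbid overlaps of positive volume. This excludes the firm's question, as well as the confidence intervals of his Example 4.3. His remedy is to make the request more specific.

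A principal who wants a true answer needs only the second requirement. We call a contract *sound* if it meets that one. A sound contract exists exactly when the request can be made elicitable by shrinking or dropping messages. It is natural to hope that a simple existence criterion and a finite list of base contracts survive this relaxation.

The answer depends on the *multiplicity* of the question, the largest number of messages with a common interior point. For messages that are rational convex polytopes, we obtain the following picture.

| Multiplicity at most | Sound contracts that use every message | Deciding existence, for fixed $n\ge 3$ outcomes |
|---|---|---|
| 1 | one rational polyhedral cone (Lambert) | polynomial time (known) |
| 2 | finitely many rational polyhedral cones | NP-complete |
| 3 | can have the topology of any finite simplicial complex, up to bonus and scale | $\exists\mathbb R$-complete |

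Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of polynomial inequalities over the reals. The last row also holds with only three messages, when the number of outcomes is unrestricted. None of the three thresholds can be lowered: with multiplicity two, two outcomes, or two messages, rational payments suffice whenever any payments do.

Section 2 sets up the model. Sections 3 and 4 treat double and triple overlaps. Section 5 reviews related work and Section 6 concludes. The proofs are in the appendix.

## 2 The model

The outcome is drawn from a set $\Omega$ of $n$ elements, according to a distribution $p$ in the simplex $\Delta=\Delta(\Omega)$. The expert, Bob, knows $p$ and maximizes his expected payment. The principal, Alice, regards every $p$ as possible.

### 2.1 Information sets

An *information set* is a family $\mathcal S=\{A_1,\dots,A_m\}$ of subsets of $\Delta$, the *messages*, that cover $\Delta$ and of which none contains another. A message is *true* at $p$ if it contains $p$.

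We call $\mathcal S$ *polyhedral* if each message is a closed convex polytope with nonempty interior, given by a list of rational linear inequalities. Interiors are relative to $\Delta$. A *private point* of a message is a distribution at which it is the only true message.

**Example 2.1.** The firm's question has messages $A_i=\{p: p[i]\ge 1/4\}$ for $i=1,2,3$. Its multiplicity is three. Lambert's 90% confidence intervals for a variable with values $1,2,3$ have multiplicity two, since only the messages $[1,2]$ and $[2,3]$ share interior points.

### 2.2 Compensation schemes

A contract $\Pi$ assigns a security $\Pi(A_i)\in\mathbb R^\Omega$ to each message. Bob's expected payment is $f_i(p)=\langle \Pi(A_i),p\rangle$. The *cell* of $A_i$ is the set on which it is a best response,
$$C_i=\{p\in\Delta: f_i(p)\ge f_j(p)\text{ for all }j\}.$$
The contract is *strictly proper* if $C_i=A_i$ for all $i$. It is *sound* if $C_i\subseteq A_i$ for all $i$. Soundness is Lambert's condition (2.2) without his condition (2.1).

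Adding one *bonus* security $S_0$ to all messages changes no cell, and neither does multiplying all payments by a positive number. Contracts related in this way are *equivalent*.

A contract is *reduced* if each message is the unique best response somewhere. If every message has a private point, every sound contract is reduced. In general, $\mathcal S$ admits a sound contract if and only if some subfamily covering $\Delta$ admits a reduced sound one. In one direction, keep one message for each affine piece of $\max_i f_i$. In the other, pay each omitted message one unit less than a retained message.

### 2.3 Notation

We identify a security with the affine function it defines on $\Delta$, and write $f_i(\omega)$ for the payment in outcome $\omega$. Since probabilities sum to one, every defining inequality of a message can be written as $\langle h,p\rangle\ge0$. Inequalities between vectors are coordinatewise.

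## 3 Information sets with double overlaps

We begin with three cases in which soundness raises no difficulty.

**Proposition 3.1.** *Let $\mathcal S$ be polyhedral.*

1. *If the multiplicity is one, the sound contracts are exactly the strictly proper ones.*
2. *If there are two outcomes, a sound contract with rational payments exists.*
3. *If there are two messages, the sound contracts form a convex cone.*

*In cases 1 and 3, existence is decided by a rational linear program of polynomial size.*

So Lambert's theorems settle multiplicity one. The next result extends his description by base contracts to multiplicity two, for any number of outcomes.

**Theorem 3.2.** *Let $\mathcal S$ be polyhedral, of multiplicity at most two. There are finitely many lists $(\hat\Pi_1,\dots,\hat\Pi_\ell)$ of contracts with rational payments such that $\Pi$ is reduced and sound if and only if, for one of the lists,*
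$$\Pi=S_0+\sum_{i=1}^{\ell}\lambda_i\hat\Pi_i\qquad\text{with } S_0\in\mathbb R^\Omega,\ \lambda_1,\dots,\lambda_\ell>0 .$$
*If $\mathcal S$ admits a sound contract, it admits one with rational payments.*

The idea is the following. To keep a cell inside its message, some rival message must pay at least as much at each boundary point. Just inside a given piece of the boundary, at most one rival is true. This forces a single rival to guard the whole piece, which is a linear condition on the payments.

The choice of rivals is a real one, and making it is hard.

**Theorem 3.3.** *Fix $n\ge3$. Deciding whether a polyhedral information set on $n$ outcomes, of multiplicity at most two, admits a sound contract is NP-complete.*

The proof also gives information sets of multiplicity two, with $O(N^2)$ messages, that have exactly $2^N$ inequivalent sound contracts. One list is therefore not enough in Theorem 3.2.

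## 4 Information sets with triple overlaps

With multiplicity three, two rivals can share the work of guarding a piece of boundary. The point at which each rival stops being effective is a ratio of payments. Requiring that they leave no gap compares two ratios, and this is enough to simulate multiplication.

**Theorem 4.1.** *Let $V$ be the set of points $z\in[\frac12,2]^d$ that satisfy finitely many inequalities $P(z)\ge0$, where each $P$ is a polynomial with integer coefficients. In each of the two classes*

*(i) three outcomes and multiplicity at most three,*

*(ii) three messages,*

*there is a polyhedral information set in which every message has a private point, and whose sound contracts are exactly*
$$\Pi=S_0+\lambda\,\Pi_z,\qquad S_0\in\mathbb R^\Omega,\quad\lambda>0,\quad z\in V. \tag{4.1}$$
*The payments of $\Pi_z$ are polynomials in $z$ with rational coefficients. Conversely, $\lambda,\lambda z_1,\dots,\lambda z_d$ are rational linear functions of the payments of $\Pi$. If the polynomials $P$ have degree at most two, the information set can be computed in polynomial time.*

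In class (i), most messages are the rectangles of a grid. A sound contract bends by a constant amount along each grid line, and these amounts serve as variables. Small overlapping messages along one side of the simplex impose the arithmetic. The overlaps can be made to occupy an arbitrarily small fraction of the simplex.

In class (ii), each variable is the prize in a copy of the question "which of three outcomes is most likely?", placed on its own face of the simplex.

**Corollary 4.2.** *Each of the following occurs for polyhedral information sets in both classes (i) and (ii).*

1. *The sound contracts, up to equivalence, form a space homeomorphic to any prescribed finite simplicial complex.*
2. *There is exactly one sound contract up to equivalence, and the field generated by the payments of any sound contract contains a prescribed real algebraic number.*
3. *There are uncountably many inequivalent sound contracts, and no mixture with positive weights of two inequivalent ones is sound.*

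By part 2, there is a question with rational data that Alice can have answered truthfully, but not if she pays in whole cents, however large her budget. By part 3, the description in Theorem 3.2 fails at multiplicity three, even with countably many lists of real base contracts.

**Corollary 4.3.** *Deciding whether a polyhedral information set admits a sound contract is $\exists\mathbb R$-complete. It remains so for each fixed $n\ge3$ with multiplicity at most three, and for three messages with $n$ unrestricted.*

Thus no existence criterion for these classes has certificates checkable in polynomial time, unless $\mathrm{NP}=\exists\mathbb R$.

Alice could avoid the issue by offering several securities for the same message. Enough securities always suffice. The affine pieces of $\sum_h|\langle h,p\rangle|$, summed over all defining inequalities, elicit a refinement of $\mathcal S$. But when every message has a private point, at least $m$ securities are needed, and $m$ suffice exactly when a sound contract exists. So finding the size of the smallest menu is $\exists\mathbb R$-hard.

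## 5 Related literature

The power diagram characterization is due to Lambert and Shoham (2009) and Lambert (2009), building on Aurenhammer (1987). Frongillo and Kash (2012) place it in a general convex-analytic framework. The closest algorithmic results are those of Rybnikov (1999) and Borgwardt and Frongillo (2017), who recognize power diagrams efficiently when the cells are given. They correspond to the first row of our table.

Asking that cells *contain* given sets, as in Zheng, Yu and Chen (2021), is a linear condition on payments. Soundness is the opposite inclusion. It is the special case of indirect elicitation (see Finocchiaro, Frongillo and Waggoner, 2021) in which the link from reports to answers is the identity. Fissler et al. (2021) and Brehmer and Gneiting (2021) study which specifications of a prediction interval are elicitable. We know of no earlier result on the structure or complexity of sound contracts for general overlapping messages.

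Universality theorems originate with Mnëv (1988); Schaefer, Cardinal and Miltzow (2024) survey the class $\exists\mathbb R$. Nearby results concern art galleries (Abrahamsen, Adamaszek and Miltzow, 2022), convex covers (Abrahamsen, 2021) and nested polytopes (Dobbins, Holmsen and Miltzow, 2019). We borrow from this work the idea of obtaining nonlinear constraints from lines that turn about fixed pivots. Storing variables in the slopes of a piecewise linear function also appears in Bertschinger et al. (2023). The rigidity of the most-likely-outcome question, used for class (ii), is from Lambert's Example 4.5.

## 6 Summary and conclusions

We asked how much of the theory of finite elicitation survives when polyhedral messages overlap and the principal accepts any true one. With double overlaps, base contracts and rational payments survive, at the cost of a hard discrete choice. With triple overlaps, designing a contract is as hard as solving polynomial inequalities, even for three outcomes or for three messages.

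These are worst-case results about exact soundness. They leave open which natural families of overlapping questions are tractable, and what changes when nearly true answers are tolerated.

## References

Abrahamsen, M. (2021). Covering polygons is even harder. arXiv:2106.02335.

Abrahamsen, M., A. Adamaszek and T. Miltzow (2022). The art gallery problem is ∃ℝ-complete. *Journal of the ACM* 69.

Aurenhammer, F. (1987). Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing* 16.

Bertschinger, D., C. Hertrich, P. Jungeblut, T. Miltzow and S. Weber (2023). Training fully connected neural networks is ∃ℝ-complete. *NeurIPS*.

Borgwardt, S. and R. Frongillo (2017). Power diagram detection with applications to information elicitation. arXiv:1711.06207.

Brehmer, J. and T. Gneiting (2021). Scoring interval forecasts: equal-tailed, shortest, and modal interval. *Bernoulli* 27.

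Dobbins, M., A. Holmsen and T. Miltzow (2019). A universality theorem for nested polytopes. Preprint.

Finocchiaro, J., R. Frongillo and B. Waggoner (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

Fissler, T., R. Frongillo, J. Hlavinová and B. Rudloff (2021). Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. *Electronic Journal of Statistics* 15.

Frongillo, R. and I. Kash (2012). General truthfulness characterizations via convex analysis. arXiv:1211.3043.

Lambert, N. (2009). Eliciting information on the distribution of future outcomes. Working paper.

Lambert, N. and Y. Shoham (2009). Eliciting truthful answers to multiple-choice questions. *ACM Conference on Electronic Commerce*.

Mnëv, N. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346.

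Rybnikov, K. (1999). Stresses and liftings of cell-complexes. *Discrete & Computational Geometry* 21.

Schaefer, M., J. Cardinal and T. Miltzow (2024). The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006.

Schaefer, T. (1978). The complexity of satisfiability problems. *STOC*.

Zheng, S., F.-Y. Yu and Y. Chen (2021). The limits of multi-task peer prediction. arXiv:2106.03176.

## A Proofs of Section 3

Two facts are used throughout.

**Lemma A.1.** *Under a sound contract, a message is the unique best response at each of its private points. If $p$ is a limit of private points of $A_i$ and also of private points of $A_j$, then $f_i(p)=f_j(p)$.*

*Proof.* A best response exists and must be true. The second claim follows by continuity. ∎

**Lemma A.2.** *The inequality $\langle h,p\rangle\ge0$ holds on $C_k$ if and only if $h\ge\sum_{j\neq k}\mu_j(f_k-f_j)$ for some $\mu_j\ge0$.*

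*Proof.* Apply Farkas' lemma to the cone $\{p\ge 0:\langle f_k-f_j,p\rangle\ge0\text{ for all }j\}$. ∎

### A.1 Proof of Proposition 3.1

*Part 1.* Interior points of $A_i$ are private, so soundness gives $A_i\subseteq C_i$, and hence strict properness.

Fix a rational interior point $q_i$ of each $A_i$. A strictly proper contract satisfies $f_i\ge f_j$ on $A_i$ and $f_i(q_i)>f_j(q_i)$ for all $j\ne i$. Conversely, these conditions make the $f_i$ distinct, so the cells have disjoint interiors. As $A_i\subseteq C_i$ and the messages cover $\Delta$, we get $C_i=A_i$. By duality, the conditions form a linear program of polynomial size.

*Part 2.* View $\Delta$ as $[0,1]$. Take a minimal subcover $I_1,\dots,I_r$, ordered from left to right, and rational points $c_j\in I_j\cap I_{j+1}$. Minimality gives $I_j\cap I_{j+2}=\emptyset$, so the $c_j$ increase. Set $f_1=0$ and $f_{j+1}(p)=f_j(p)+p-c_j$. The $j$-th cell is $[c_{j-1},c_j]\subseteq I_j$, where $c_0=0$ and $c_r=1$. Pay $-1$ for all other messages.

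*Part 3.* Discard the inequalities that hold on all of $\Delta$. For each remaining inequality $h$ of $A_k$, the single multiplier in Lemma A.2 must be positive. So soundness means that $\nu_h h\ge f_k-f_{3-k}$ for some $\nu_h>0$, for each such $h$. These conditions are homogeneous and linear in $(f,\nu)$. ∎

### A.2 Proof of Theorem 3.2

The hyperplanes defining the messages cut $\Delta$ into closed full-dimensional *chambers*. Each chamber $\sigma$ lies in one or two messages, and its interior misses the others. Let $c_\sigma$ be the average of its vertices. An *exit* of $A_k$ is a common facet of two chambers, exactly one of which lies in $A_k$.

We claim that $\Pi$ is reduced and sound if and only if the following hold for every $k$.

(a) There are a chamber $\sigma\subseteq A_k$ and a vertex $v$ of $\sigma$ such that, for all $j\ne k$, the pair $\big((f_k-f_j)(v),\,(f_k-f_j)(c_\sigma)\big)$ is lexicographically positive.

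(b) For every exit $\tau$ of $A_k$, there is $j\ne k$ with $f_j\ge f_k$ at all vertices of $\tau$.

Condition (a) says that $A_k$ is the unique best response at $(1-\varepsilon)v+\varepsilon c_\sigma$ for all small $\varepsilon>0$.

*If part.* By (a), the contract is reduced. The open convex set $U$ on which $A_k$ is the unique best response meets the interior of $A_k$, and its closure is $C_k$. If $C_k\not\subseteq A_k$, then $U$ also meets the complement of $A_k$. A generic segment in $U$ from inside $A_k$ to outside crosses an exit. This contradicts (b).

*Only if part.* Since $\Pi$ is reduced, $A_k$ is the unique best response at an interior point of some chamber $\sigma$. By soundness, $\sigma\subseteq A_k$. If a second message $A_i$ contains $\sigma$, choose a vertex $v$ with $f_k(v)>f_i(v)$. Otherwise choose any vertex. At interior points of $\sigma$ near $v$, the only possible best response is $A_k$. This gives (a).

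Now let $\tau$ be an exit of $A_k$, with adjacent chamber $\sigma\subseteq A_k$. The message $A_k$ is false just beyond $\tau$, so $\max_{j\ne k}f_j\ge f_k$ on $\tau$. If some $f_j$ with $j\neq k$ equals $f_k$ throughout $\tau$, then (b) holds.

Otherwise, on a dense set of points $p\in\tau$, we have $f_j(p)\ne f_k(p)$ for all $j\neq k$. Then $A_k$ is not a best response near $p$. At interior points of $\sigma$ near $p$, the best response must therefore be a second message $A_i\supseteq\sigma$. Because the multiplicity is at most two, $i$ does not depend on $p$. By continuity $f_i\ge f_k$ on $\tau$. This proves (b) and the claim.

Conditions (a) and (b) depend only on the signs of finitely many rational linear forms in the payments, none of which is affected by a bonus. Each realizable sign pattern defines the relative interior of a rational polyhedral cone. That relative interior is the set of strictly positive combinations of finitely many rational generators. This gives the lists. For the last assertion, pass to a subfamily as in Section 2.2. ∎

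### A.3 A construction with three outcomes

A *system* consists of finitely many variables, ranging over the positive reals, and finitely many constraints of three kinds.

- A *sum* is $u+v=w$, where the variable $w$ differs from $u$ and $v$.
- A *switch* on $(s,t,s',t')$ is the condition "($s\le t$ and $s'\le t'$) or ($s=s'$ and $t=t'$)".
- A *product* is $ss'\ge rr'$. It comes with two new variables $t,t'$ and the sums $s+r=t$ and $s'+r'=t'$.

Given its two sums, a product is equivalent to each of
$$\frac st+\frac{s'}{t'}\ge1,\qquad\qquad \frac rt+\frac{r'}{t'}\le1. \tag{A.1}$$
For an integer $K\ge2$, a system is *$K$-bounded* if in every solution the ratio of any two variables is at most $K$.

An information set *represents* a system if every message has a private point and the sound contracts, modulo bonus, correspond bijectively to the solutions, by rational linear maps in both directions.

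**Lemma A.3.** *A system without products is represented by a polyhedral information set on three outcomes of multiplicity at most two. A $K$-bounded system is represented by one of multiplicity at most three. Both can be computed in time polynomial in the size of the system and, in the second case, $\log K$.*

*Proof.* **Step 1: the messages.** Identify $\Delta$ affinely with the triangle $x,y\ge0$, $x+y\le L$. Take the integer $L$ large enough that all crossings, diamonds and caps below are away from the hypotenuse.

Give the $i$-th variable the vertical line $x=i+2$, its *column*. Give the $j$-th constraint the band $10j\le y\le10j+6$. When discussing one constraint, we measure $y$ from the bottom of its band. The band contains labeled horizontal lines, its *rows*, as follows.

| Constraint | $h$ | Heights of rows | Labels, in order | $y^*$ |
|---|---|---|---|---|
| sum | – | $1,\,2,\,3$ | $2w,\ u,\ 2v$ | $4$ |
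| switch | $2$ | $1,\,2,\,2+h,\,3+h$ | $s,\ t,\ t',\ s'$ | $3$ |
| product | $1-1/K$ | $1,\,2,\,2+h,\,3+h$ | $s,\ t,\ t',\ s'$ | $2+h$ |

In a switch or a product, *mirror image* refers to the reflection $y\mapsto4+h-y$. There are three types of messages.

*Diamonds.* Consider a row labeled $cu$, with $c\in\{1,2\}$ and $u$ a variable. At its crossing with the column of $u$, place the rhombus whose vertices are at horizontal distance $c/5$ and vertical distance $1/5$ from the crossing. Rows are at least $1/2$ apart, so diamonds are disjoint.

*Caps.* Each constraint has a *lower cap* $\{0\le x\le\min(y,1),\ y\le y^*\}$. A switch or a product also has the mirror image, its *upper cap*.

*Grid messages.* The rows and columns cut $\Delta$ into regions that we call rectangles. Remove the interiors of the diamonds, which trims some corners. In the leftmost rectangles of each constraint, impose the following further cuts.

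- Just below the first row, require $x\ge y$. Between the first two rows, require $x\ge1$.
- In a sum, just above the third row, require $x\ge(4-y)/2$.
- In a switch or a product, impose the mirror images of the first two cuts.
- In a product, between the two middle rows, require $x\ge1/K$.

All messages are convex polygons. Whatever the cuts remove lies in a cap, so the messages cover $\Delta$. Each has a private point; for a lower cap, take $(\frac12,\frac32)$.

Interiors overlap only within caps, whose share of $\Delta$ tends to zero as $L$ grows. Two caps share interior points only in a product. This gives the stated multiplicities.

**Step 2: a sound contract gives a solution.** Two adjacent rectangles share a segment with private points of their messages on either side. By Lemma A.1, the payment function of the right or upper one exceeds that of the other by a positive multiple of $x-x_i$ or $y-y_j$, where $x=x_i$ or $y=y_j$ is the separating line.

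Around a crossing, the four differences sum to zero. Hence the multiple is constant along each line. After subtracting a bonus, the grid messages are therefore paid by the affine pieces of
$$G(x,y)=\sum_i a_i(x-x_i)_+ +\sum_j b_j(y-y_j)_+,\qquad a_i,b_j>0 .$$
Assign to each variable the weight $a_i$ of its column.

By Lemma A.1, the payment function of a diamond agrees with $G$ at its four vertices. This determines it. An affine function has the same average over the two pairs of opposite vertices. For $G$, these averages exceed the central value by $ca_i/10$ and $b_j/10$. So $b_j=ca_i$: the weight of each row is the value of its label.

Now fix a constraint. Write $b_1,b_2,\dots$ for its row weights, and $g_0,g_1,\dots$ for the payment functions of its leftmost grid messages, from the bottom up. Let $f$ be the payment function of the lower cap. By Lemma A.1, $f=g_0$ on the segment from $(0,0)$ to $(1,1)$, and $f=g_1$ on the segment from $(1,1)$ to $(1,2)$. Since $g_1=g_0+b_1(y-1)$,
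$$f=g_0+b_1(y-x)=g_1+b_1(1-x). \tag{A.2}$$
The function $f'$ of an upper cap is determined in the same way. Thus the whole contract, modulo bonus, is a rational linear function of the variables. It remains to verify the constraints.

*Sum.* The point $(0,y)$ is private to the cap for $3<y<4$. It is private to the grid message for $y$ slightly above $4$. So $f(0,4)=g_3(0,4)$, which reads $b_1=2b_2+b_3$. This is $w=u+v$.

For the other two kinds, put $\eta=y-2$. By (A.2) and its mirror image,
$$f-g_2=s(1-x)-t\eta,\qquad f'-g_2=s'(1-x)-t'(h-\eta). \tag{A.3}$$

*Switch.* Suppose $s>t$ or $s'>t'$. Then $g_2$ is not optimal near $(x,\eta)=(0,1)$. Near that point, the best response must be the lower cap for $\eta<1$ and the upper cap for $\eta>1$. So $f=f'$ on a segment of the line $\eta=1$. By (A.3), $s=s'$ and $t=t'$.

*Product.* For $x<1/K$ and $0<\eta<h$, only the caps are true, so $\max(f,f')>g_2$. Let $x$ increase to $1/K$, where $1-x=h$. Then every $\eta\in[0,h]$ satisfies $\eta\le hs/t$ or $h-\eta\le hs'/t'$. Hence $s/t+s'/t'\ge1$, which is (A.1).

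**Step 3: a solution gives a sound contract.** Define the payments by the formulas of Step 2. We check each cell.

*Diamonds.* The payment function of a diamond, minus $G$, is concave. It is positive at the center and zero on the boundary. So it is positive inside the diamond and negative outside. Hence the cell lies in the diamond, and no grid cell meets the diamond's interior.

*Grid messages.* All weights are positive, so each cell lies in its rectangle. By (A.2), it respects the cuts $x\ge y$ and $x\ge1$, and likewise their mirror images. In a sum, $b_1=2b_2+b_3$ gives
$$f-g_3=(b_2+b_3)(4-y)-b_1x . \tag{A.4}$$
This is positive when $0\le x<(4-y)/2$, so that cut is respected. In a product, for $x<1/K$,
$$\frac{f-g_2}{t}+\frac{f'-g_2}{t'}=(1-x)\Big(\frac st+\frac{s'}{t'}\Big)-h>0 ,$$
so the last cut is respected too.

*Caps.* By symmetry, consider a lower cap. On its cell, (A.2) gives $x\le\min(y,1)$. We must show $y\le y^*$.

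In a sum, this follows from $f\ge g_3$ and (A.4).

In a switch with $s\le t$, the inequality $f\ge g_2$ gives $\eta\le1$. In a switch with $s=s'$ and $t=t'$, the inequality $f\ge f'$ gives $\eta\le1$.

In a product, $f\ge f'$ reads
$$t\eta+t'(\eta-h)\le(s-s')(1-x).$$
By $K$-boundedness, $s-s'\le hs<ht$. As $0\le x\le1$, the right side is less than $ht$. Hence $\eta<h$. ∎

### A.4 Proof of Theorem 3.3

*Membership.* For fixed $n$, the chambers and their vertices can be listed in polynomial time. Guess a subfamily covering $\Delta$, and the signs of the linear forms in conditions (a) and (b) of Section A.2. Check that the signs satisfy (a) and (b). Then test whether they are realizable by linear programming.

*Hardness.* Positive one-in-three satisfiability is NP-complete (Schaefer, 1978). It asks for a truth assignment that makes exactly one variable true in each of a list of triples.

Take a variable $e$, and use sums to form variables equal to $2e$, $3e$ and $4e$. For each Boolean variable, take $q,\bar q$ with $q+\bar q=3e$, and switches on $(q,e,2e,\bar q)$ and $(\bar q,e,2e,q)$. The first switch says that $q\le e$ or $q=2e$. The second says that $q\ge2e$ or $q=e$. Together they say $q\in\{e,2e\}$.

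For each triple, impose $q_1+q_2+q_3=4e$ by two sums. Up to scale, the solutions are exactly the satisfying assignments. Apply Lemma A.3. With $N$ Boolean variables and no triples, this gives the example mentioned after the theorem.

For $n>3$, pull the messages back under the map that merges outcomes $3,\dots,n$. This preserves multiplicity. Sound contracts pull back to sound contracts, and conversely they restrict to the face spanned by the first three outcomes. ∎

## B Proofs of Section 4

### B.1 A construction with three messages

**Lemma B.1.** *A $K$-bounded system with at least one variable and no switches is represented by a polyhedral information set with three messages. It can be computed in time polynomial in the size of the system and $\log K$.*

*Proof.* **Step 1: the messages.** For each variable $u$, take three outcomes $u_1,u_2,u_3$. The intended payments, modulo bonus, are
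$$f_j(u_k)=u\cdot\mathbf 1\{j=k\}. \tag{B.1}$$
For each sum $u+v=w$, take one outcome, at which we intend
$$f_1-f_2=u,\qquad f_2-f_3=v,\qquad f_1-f_3=w .$$
For each product, take three outcomes $\alpha,\beta,\gamma$, at which we intend $(f_1-f_3,\,f_2-f_3)$ to equal $(t,0)$, $(0,t')$ and $(-r,-r')$ respectively.

Each intended equation at a sum or product outcome has the form $f_j(\omega)-f_k(\omega)=cu$, with $c\in\{-1,0,1\}$ and $u$ a variable. We call it a *reading*. When $c=0$, any variable may serve as $u$.

Let $h$ be a linear form in the probabilities of a set $\Phi$ of outcomes. To *impose $h\geq 0$ on $A_j$ along $\Phi$* is to give $A_j$ the defining inequality
$$h(p)+2K\sum_{\omega\notin\Phi}p[\omega]\ \ge\ 0 .$$
The three messages are defined by the following inequalities.

1. For each variable $u$ and each $j\ne k$, impose $p[u_j]-p[u_k]\ge0$ on $A_j$ along $\{u_1,u_2,u_3\}$.
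2. For each reading, let $h=p[u_j]-p[u_k]+c\,p[\omega]$. Impose $h\ge0$ on $A_j$, and $-h\ge0$ on $A_k$, along $\{u_j,u_k,\omega\}$.
3. For each product, impose $p[\gamma]-p[\alpha]-p[\beta]\ge0$ on $A_3$ along $\{\alpha,\beta,\gamma\}$.

**Step 2: a solution gives a sound contract.** At a solution the readings are consistent. Together with (B.1), they define a contract modulo bonus. At every outcome, any two payments differ by at most the largest variable.

Consider an inequality of type 1 or 2 for $A_j$, with rival $A_k$ and variable $u$. Its coefficient vector agrees with $(f_j-f_k)/u$ on $\Phi$, and dominates it elsewhere by $K$-boundedness.

The coefficient vector of an inequality of type 3 dominates
$$\frac{f_3-f_1}{t}+\frac{f_3-f_2}{t'} .$$
Indeed, this vector equals $-1$ at $\alpha$ and at $\beta$. It equals $r/t+r'/t'\le1$ at $\gamma$, and is at most $2K$ elsewhere. By Lemma A.2, the contract is sound.

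**Step 3: the messages cover $\Delta$, even if there is no solution.** Suppose $p$ lies in no message. Choose one violated inequality for each message. We build a contract whose three cells satisfy the respective chosen inequalities. This is a contradiction, since $p$ lies in some cell.

Give all variables the value $1$, with two exceptions. If a chosen inequality has type 3, give its $t$ and $t'$ the value $2$; there is at most one such inequality. If instead all three come from readings at the same sum outcome, give its $w$ the value $2$.

Define payments by (B.1), and by the readings at all product outcomes. At each sum outcome, satisfy at least two readings, including all those that produced a chosen inequality. This is possible because any two readings are consistent, and all three are consistent in the second exceptional case.

All payment differences are at most $4\le2K$. The comparisons of Step 2 therefore hold for the three chosen inequalities, as required.

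By the inequalities of type 1, the point mass at $u_j$ lies in no message other than $A_j$. The same holds nearby. So each message has private points and a nonempty interior.

**Step 4: a sound contract gives a solution.** On the face $\{u_1,u_2,u_3\}$, a distribution whose unique most likely outcome is $u_j$ is private to $A_j$. By Lemma A.1, on this face $f_j-f_k$ is a positive multiple of $p[u_j]-p[u_k]$. The differences $f_1-f_2$, $f_2-f_3$ and $f_3-f_1$ sum to zero, so the three multiples coincide. Assign their common value to $u$. This gives (B.1).

Next consider a reading, and its face $\{u_j,u_k,\omega\}$. Near the midpoint of $u_j$ and $u_k$, the third message is not a best response, by (B.1). There, soundness gives $f_j>f_k$ where $h>0$, and $f_j<f_k$ where $h<0$. The zero set of $h$ is a segment running from the midpoint into the interior of the face. So $f_j-f_k$ is a multiple of $h$ on the face, and by (B.1) the multiple is $u$.

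Hence every reading holds. In particular all sums hold, and the variables determine the contract modulo bonus.

Finally, for a product, take the distribution on $\{\alpha,\beta,\gamma\}$ proportional to $(r/t,\ r'/t',\ 1)$. All three messages tie there, so it lies in $A_3$. The inequality of type 3 gives $r/t+r'/t'\le1$, which is (A.1). ∎

### B.2 Proof of Theorem 4.1

Add $2z_i\ge1$ and $2\ge z_i$ to the inequalities defining $V$. Write each inequality as $Q\ge R$, where $Q$ and $R$ are nonzero polynomials with nonnegative integer coefficients. If necessary, add $1$ to both sides. Compute all these polynomials from $1,z_1,\dots,z_d$ by additions and multiplications, forming the integer coefficients by binary expansion.

Take a variable $e$ for the constant $1$, one for each $z_i$, and a new one for each operation. Encode an addition by a sum. Encode a multiplication, with inputs $u,v$ and output $w$, by the two products $we\ge uv$ and $uv\ge we$. If $u$ and $v$ are the variables of $Q$ and $R$, encode $Q\ge R$ by the product $ue\ge ve$.

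In a solution, let $\lambda$ be the value of $e$, and let $\lambda z_i$ be the values of the input variables. By induction, each variable equals $\lambda$ times a fixed nonzero polynomial in $z$ with nonnegative integer coefficients. These values form a solution exactly when $\lambda>0$ and $z\in V$.

On the cube, each of these polynomials lies between its positive values at $(\frac12,\dots,\frac12)$ and $(2,\dots,2)$. This yields a $K$ for which the system is $K$-bounded. For inputs of degree at most two, the size of the system and $\log K$ are polynomial in the input size.

Lemma A.3 now gives class (i), and Lemma B.1 gives class (ii). ∎

### B.3 Proof of Corollary 4.2

By Theorem 4.1, the parametrization (4.1) is a homeomorphism onto the set of sound contracts. The equivalence classes therefore form a copy of $V$.

*Part 1.* Given a simplicial complex on $d$ vertices, let $V$ consist of the points $z=\mathbf 1+y$ with $y\ge0$, $\sum_i y_i=1$, and $\prod_{i\in N}y_i=0$ for each nonface $N$. This is a geometric realization of the complex.

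*Part 2.* Translate the algebraic number by a rational into $[\frac12,2]$. Let $V$ be the resulting single point $z$, defined by its minimal polynomial and a rational isolating interval. Then $z=(\lambda z)/\lambda$ lies in the field generated by the payments.

*Part 3.* Let $V$ be the circle with center $(1,1)$ and radius $\frac12$. Both $\lambda$ and $\lambda z$ are linear in the contract. A sound mixture of two inequivalent sound contracts would thus have its parameter $z$ strictly inside a chord, and no such point lies in $V$. ∎

### B.4 Proof of Corollary 4.3

By Lemma A.2, a sound contract exists if and only if polynomially many quadratic inequalities, in the payments and the multipliers, have a real solution. So the problem is in $\exists\mathbb R$.

Abrahamsen, Adamaszek and Miltzow (2022) prove that the following problem is $\exists\mathbb R$-complete: given equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=1$, decide whether they have a solution in $[\frac12,2]^d$. Let $V$ be the solution set. Theorem 4.1 produces in polynomial time an information set of class (i), and one of class (ii), each of which admits a sound contract exactly when $V\ne\emptyset$. For fixed $n>3$, merge outcomes as in Section A.4. ∎
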